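# A Sharp Signal Threshold for the Oracle Property of Local Heredity Penalties in Orthogonal and Gaussian Designs

Claude

*Autonomous unpublished manuscript*

We study how weak the effects in an interaction model can be before penalties that enforce strong heredity lose the oracle property. We call a penalty *local* if it is a sum over factors of a common function of each factor and its fitted interactions, with weights that do not grow as marginal estimates get stronger. The class contains the SHIM penalty of Choi, Li, and Zhu (2010), the usual convex hierarchical penalties, and additive $L_0$ penalties. We consider Gaussian linear regression with $p$ factors, of which $p^{o(1)}$ are active, each in at least $d\ge2$ interactions. The design is orthogonal ($\kappa=\infty$) or standard Gaussian with $n=p^{\kappa+o(1)}$. Standardized main effects are at least $\sqrt{2b\log p}$ with $0<b<1$, standardized interactions are at least $\sqrt{2a\log p}$, and all are at most $\log p$. For global minimizers, the sharp threshold over all local penalties is
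$$a=2(1-b)/d+(1-2/d)\min(\kappa,1-b).$$
The lower bound needs no convexity and allows any data-dependent tuning. The threshold over all estimators is $a=2(1-b)/d$, which is smaller by a factor of up to $d/2$. It is attained by adding one nonlocal term to an $L_0$ penalty.

KEY WORDS: Graph lift; Heredity structure; Lower bound; Regularization.

## 1. INTRODUCTION

Suppose that a response and $p$ factors are observed on $n$ units, and that
$$y_i=\frac1{\sqrt n}\Big(\sum_j\beta_jx_{ij}+\sum_{j<k}\alpha_{jk}x_{ij}x_{ik}\Big)+\epsilon_i,\tag{1}$$
with independent $N(0,1)$ errors. The factor $n^{-1/2}$ expresses the coefficients in units of their standard errors. Strong heredity means that $\alpha_{jk}\neq0$ only if $\beta_j\beta_k\neq0$. A hereditary model is thus a graph, with main effects as vertices and interactions as edges.

The LASSO (Tibshirani 1996) ignores this structure. Choi, Li, and Zhu (2010) built it in by writing $\alpha_{jk}=\gamma_{jk}\beta_j\beta_k$. Their strong heredity interaction model (SHIM) uses the penalty
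$$\lambda_\beta\sum_jw_j|\beta_j|+\lambda_\gamma\sum_{j<k}w_{jk}|\gamma_{jk}|.\tag{2}$$
They proved that a local minimizer has the oracle property of Fan and Li (2001) when $p^{10}/n\to0$. They also gave numerical evidence that their algorithm finds the global minimizer, and that it selects better than the LASSO when interactions are strong. Convex heredity penalties were proposed by Zhao, Rocha, and Yu (2009), Radchenko and James (2010), Bien, Taylor, and Tibshirani (2013), She, Wang, and Jiang (2018), and Hazimeh and Mazumder (2020). Zhang (2024) studied an $L_0$ penalty.

One reason to use heredity is that it pools evidence. A factor that takes part in $d$ interactions shows itself in $d+1$ coefficients, so it may be found even if none of them stands out. Existing theory does not say how much of this benefit a penalty can collect. The error bounds of Zhao and Leng (2016) and She, Wang, and Jiang (2018) have the same order as that of the LASSO. Minimax rates under heredity can be smaller, and they are attained by searching over models (Ye and Yang 2019; see also Abramovich and Grinshtein 2013). Lower bounds for whole classes of penalties are known in ordinary sparse regression, for example for separable penalties (Zhang, Wainwright, and Jordan 2017) and for convex ones (Celentano and Montanari 2022). The penalty (2) is neither separable nor convex.

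This paper finds the exact limit for a class of *local* penalties, which contains (2) and the standard forms of the alternatives above. We treat global minimizers, orthogonal or Gaussian designs, weak effects, and $p^{o(1)}$ active factors. The answer is simplest in an orthogonal design. Let every active factor have $d\ge2$ interactions, and let the main effects and interactions have sizes $\beta$ and $\alpha$ of order $\sqrt{\log p}$. The boundary for exact selection is
$$\beta^2+\tfrac d2\,\alpha^2=2\log p\quad\text{over all estimators},\qquad \beta^2+\alpha^2=2\log p\quad\text{over local penalties}.$$
Hence no local penalty profits from more than two interactions per factor. The reason is that the noise contains a very large graph that looks, around each vertex, like a stronger version of the true model. A local penalty that accepts the true model would do better still by adding this graph.

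Section 2 defines the penalties. Section 3 states the thresholds, Section 4 tabulates them, and Section 5 gives an extension and the limits of the results. All proofs are in the supplemental materials.

## 2. LOCAL HEREDITY PENALTIES

### 2.1 Model

A *term* $t$ is a main effect $j$ or an interaction $jk$. Write (1) as $\mathbf y=\mathbf Z\boldsymbol\theta^*+\boldsymbol\epsilon$, where $\boldsymbol\theta=(\boldsymbol\beta,\boldsymbol\alpha)$ and $\mathbf Z$ has one column $\mathbf z_t$ per term. The *scores* $\mathbf u=\mathbf Z^\top\mathbf y$ are the marginal estimates. In an orthogonal design they are the least squares estimates. We say that $\boldsymbol\theta$ *involves* factor $j$ if $\beta_j\neq0$ or some $\alpha_{jk}\neq0$. We study global minimizers of
$$Q(\boldsymbol\theta)=\|\mathbf y-\mathbf Z\boldsymbol\theta\|^2+J(\boldsymbol\theta;\mathbf u).\tag{3}$$

### 2.2 The Class of Penalties

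The penalty $J$ is *local* if it has the following two properties.

**(P1)** For some function $F$ with values in $[0,\infty]$,
$$J(\boldsymbol\theta;\mathbf u)=\sum_{j\text{ involved in }\boldsymbol\theta}F\Big(|\beta_j|,|u_j|,\big\{(|\alpha_{jk}|,|u_{jk}|,|\beta_k|,|u_k|):\alpha_{jk}\neq0\big\}\Big),$$
where the braces denote a multiset indexed by $k$.

**(P2)** $J(\boldsymbol\theta;\mathbf u')\le J(\boldsymbol\theta;\mathbf u)$ whenever $|u_j'|\ge|u_j|>0$ for every involved factor and $|u_{jk}'/(u_j'u_k')|\ge|u_{jk}/(u_ju_k)|$ for every $\alpha_{jk}\ne0$.

No convexity or continuity is assumed, and $F$ may depend on $n$ and $p$. Property (P2) is the principle behind adaptive weights: larger initial estimates of the $\beta$'s and $\gamma$'s do not raise the penalty. It holds trivially if $J$ does not use $\mathbf u$.

We call $J$ *nested* if setting to zero all coefficients outside a given hereditary model never increases $J$. The following penalties are local and nested.

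1. SHIM, with $|\gamma_{jk}|=|\alpha_{jk}|/|\beta_j\beta_k|$ when $\alpha_{jk}\ne0$ and $\gamma_{jk}=0$ otherwise. The weights may be all equal, or $w_j=1/|u_j|$ and $w_{jk}=|u_ju_k/u_{jk}|$. In an orthogonal design this covers the plain, least squares, and ridge weights of Choi, Li, and Zhu (2010).
2. The penalties $\lambda_1\sum_j\|(\beta_j,\|\boldsymbol\alpha_{j\cdot}\|_r)\|_{r'}+\lambda_2\|\boldsymbol\alpha\|_1$. These are the standard forms of the convex methods cited in Section 1 (see Zhao and Leng 2016; She, Wang, and Jiang 2018).
3. The LASSO, SCAD, and $\lambda_1\|\boldsymbol\beta\|_0+\lambda_2\|\boldsymbol\alpha\|_0$, each with or without the heredity constraint.

### 2.3 Three Reference Penalties

Let $v$ and $m$ be the numbers of nonzero main effects and interactions in $\boldsymbol\theta$. Call a support a *core* if it is hereditary and each of its factors has at least two interactions. Each penalty below is infinite when its stated condition fails:
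$$J_1=0\quad\text{on cores whose terms all satisfy }u_j^2\ge2b'\log p,\ \ u_{jk}^2\ge2a'\log p;$$
$$J_2=2(1+\eta)\{(1-\kappa)v+\kappa m\}\log p\quad\text{on cores};$$
$$J_3=2(1+\eta)\Big\{(v+\eta m)\log p+\binom v2\log(1+p^{-\eta})\Big\}\quad\text{on hereditary supports}.$$
Here $a',b',\eta>0$ are constants, and $J_2$ is used only when $n=p^{\kappa+o(1)}$ with $\kappa<1$.

Both $J_1$ and $J_2$ are local. To fit $J_1$, one thresholds the scores, repeatedly deletes factors with fewer than two interactions, and applies least squares to what remains.

The expression in braces in $J_3$ is, up to an additive constant, the negative logarithm of the strong heredity prior of Chipman (1996), with inclusion odds $1/p$ and $p^{-\eta}$. Its last term charges every pair of selected factors, whether or not they interact. Only this term makes $J_3$ nonlocal.

## 3. THRESHOLDS FOR THE ORACLE PROPERTY

### 3.1 A Lower Bound for All Local Penalties

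*Problem Setup.* Let $p\to\infty$ and write $L=\log p$. Let $\mathcal A$ be the support of $\boldsymbol\theta^*$ and $s$ the number of active factors. We assume the following.

**(C1)** Either $\mathbf Z^\top\mathbf Z=\mathbf I$, in which case we put $\kappa=\infty$, or the $x_{ij}$ are independent $N(0,1)$ variables, independent of $\boldsymbol\epsilon$, and $\log n/\log p\to\kappa\in(0,\infty)$.

**(C2)** $\boldsymbol\theta^*$ is strongly hereditary, $\|\boldsymbol\theta^*\|_\infty\le L$, and $1\le s\le s_p$, where $s_p\to\infty$ is a fixed sequence with $s_p=p^{o(1)}$.

For constants $0<b<1$ and $d\in\{2,3,\ldots\}\cup\{\infty\}$, define
$$a_{\rm opt}=\frac{2(1-b)}d,\qquad a_{\rm loc}=a_{\rm opt}+\Big(1-\frac2d\Big)\min(\kappa,1-b).\tag{4}$$
The lower bound applies to every sequence of true models that satisfies one more condition.

**(C3)** There is at least one true interaction, and each factor is in at most $d$ of them. For constants $c>0$ and $0<a<a_{\rm loc}$, the nonzero coefficients satisfy
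$$c\sqrt L\le|\beta_j^*|\le\sqrt{2bL},\qquad c\sqrt L\le|\alpha^*_{jk}|\le\sqrt{2aL}.$$

An *$r$-fold lift* of the true model replaces the active factors by disjoint sets of $r$ factors, and each true interaction $jk$ by a perfect matching between the sets for $j$ and $k$. Every true term then has $r$ *copies*. For $\delta>0$, put
$$I_j=\big[(1+\delta)|\beta_j^*|,\ (1+2\delta)|\beta_j^*|\big],\qquad I_{jk}=\big[(1+5\delta)|\alpha_{jk}^*|,\ (1+6\delta)|\alpha_{jk}^*|\big].$$

**Lemma 1.** Assume (C1)–(C3). For every sufficiently small $\delta>0$ there is $\nu\in(0,\kappa)$ such that the following holds with probability tending to 1, where $N=\lfloor p^\nu\rfloor$. The inactive factors carry more than $p^\delta$ factor-disjoint $2N$-fold lifts in which every copy of every true term $t$ has its score in $I_t$.

Lemma 1 holds even when the noise contains no single copy of the true graph with scores this large. Lifts are a classical obstruction in distributed computing (Angluin 1980) and in iterative decoding (Koetter and Vontobel 2003), and we borrow the idea from there.

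**Theorem 1 (Failure of local penalties).** Assume (C1)–(C3). There is $\varepsilon_0\in(0,1)$ such that, with probability tending to 1, the following hold simultaneously for every local penalty and every global minimizer $\hat{\boldsymbol\theta}$ of (3).

(a) The support of $\hat{\boldsymbol\theta}$ is not $\mathcal A$.

(b) If the penalty is nested, then either $\hat{\boldsymbol\theta}$ involves more than $p^{\varepsilon_0}$ factors, or $\|\hat{\boldsymbol\theta}_{\mathcal A^c}\|_1\ge\varepsilon_0\|\hat{\boldsymbol\theta}_{\mathcal A}\|_1$.

Because the statement is simultaneous, the tuning parameters and even the function $F$ may be chosen with knowledge of the data and of $\boldsymbol\theta^*$. The true model lies on no solution path.

Part (b) shows that the failure is substantial for the penalties listed in Section 2.2. Unless polynomially many false factors are selected, $\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\|_1\ge\varepsilon_0\|\boldsymbol\theta^*\|_1$. This is a constant fraction of the error of the zero estimate.

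### 3.2 Sharpness and the Cost of Locality

For finite $d$ and $a>0$, let $\Theta(a,b,d)$ contain the vectors satisfying (C2) in which every active factor has at least $d$ interactions, and the nonzero coefficients obey $|\beta_j^*|\ge\sqrt{2bL}$ and $|\alpha_{jk}^*|\ge\sqrt{2aL}$.

We say that a penalty has the *oracle property* on $\Theta(a,b,d)$ if, with probability tending to 1 uniformly over this set, the unique global minimizer of (3) is the least squares estimate on $\mathcal A$. A $d$-regular model with the smallest permitted coefficients satisfies (C3) when $a<a_{\rm loc}$. By Theorem 1, no local penalty has the oracle property in that range.

**Theorem 2 (Sharpness).** Assume (C1) and $a>a_{\rm loc}$. Then a local penalty has the oracle property on $\Theta(a,b,d)$.

(a) If $a>1-b$, then $J_1$ has it for any $a'\in(0,a)$ and $b'\in(0,b)$ with $a'+b'>1$.

(b) If $a\le1-b$, then $\kappa<1-b$, and $J_2$ has it for all sufficiently small $\eta$.

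**Theorem 3 (The unrestricted threshold).** Assume (C1).

(a) If $a>a_{\rm opt}$, then $J_3$ has the oracle property on $\Theta(a,b,d)$ for all sufficiently small $\eta$.

(b) If $a<a_{\rm opt}$, then for any estimator, the infimum over $\Theta(a,b,d)$ of the probability of selecting $\mathcal A$ tends to 0.

Theorem 3 is a benchmark, and it is proved by standard complexity penalty and change of measure arguments (compare Barron, Birgé, and Massart 1999). Together, the three theorems show that locality costs exactly the second term in (4).

For $d\ge3$ the interval $a_{\rm opt}<a<a_{\rm loc}$ is nonempty. There $J_3$ has the oracle property, and it loses the property if its last term is removed. This happens although that term tends to 0 at the true model.

## 4. NUMERICAL VALUES

Table 1 evaluates (4). These are asymptotic thresholds, and no simulation is involved. Four factors with all their interactions, as in Cases 3 and 4 of Choi, Li, and Zhu (2010, Table 1), correspond to $d=3$.

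*Table 1. Thresholds for $a$ when $b=1/2$*

| $d$ | All estimators | Local, $\kappa=0.2$ | Local, $\kappa\ge0.5$ or orthogonal |
|---|---|---|---|
| 2 | 0.500 | 0.500 | 0.500 |
| 3 | 0.333 | 0.400 | 0.500 |
| 5 | 0.200 | 0.320 | 0.500 |
| 10 | 0.100 | 0.260 | 0.500 |
| 50 | 0.020 | 0.212 | 0.500 |

In an orthogonal design the LASSO fails for every $b<1$, because the largest inactive main effect score is about $\sqrt{2L}$. (See Genovese et al. 2012 for phase diagrams on this scale.) So suitable local penalties do gain from heredity. When $\kappa\ge1-b$, however, the gain stops at $d=2$, and $a_{\rm loc}/a_{\rm opt}=d/2$. For smaller $\kappa$ the gap narrows, since the total reduction in residual sum of squares is at most about $n$ and cannot pay for very large lifts.

## 5. CONCLUSION

Under (C1) and (C2), changing the shape, weights, or tuning of SHIM within the local class cannot lower the selection threshold below $a_{\rm loc}$, and some local penalty attains this value.

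Looking a bounded distance further does not help. Suppose that $F$ in (P1) may depend on the unlabeled subgraph of the fitted model induced by the factors within a fixed distance $R$ of $j$, together with its absolute coefficients and scores. The proof of Theorem 1 uses (P1) only to show that $J$ is additive over disjoint sets of factors and is multiplied by $r$ under an $r$-fold lift. Both facts persist if the true graph has no cycle of length at most $2R+1$, since the neighborhoods are then trees and lifting preserves them. Such $d$-regular graphs exist (Erdős and Sachs 1963). The threshold on $\Theta(a,b,d)$ therefore remains $a_{\rm loc}$.

Our results concern global minimizers and weak effects in the linear model, so they do not conflict with the theorems of Choi, Li, and Zhu (2010). We do not claim that SHIM itself attains $a_{\rm loc}$, or that $J_2$ and $J_3$ can be minimized efficiently. In the Gaussian design, Theorem 1 covers weights built from marginal estimates, but not weights from a joint initial fit.

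## SUPPLEMENTAL MATERIALS

### Part 1. Auxiliary Results

We use Bernstein's inequality for sums of independent subexponential variables (Vershynin 2018, sec. 2.8) and the following theorem, stated in its binomial form.

**Spread theorem** (Frankston, Kahn, Narayanan, and Park 2021, theorem 1.6). There is an absolute constant $K_0$ with the following property. Let $\mathcal L$ be a family of $D$-element subsets of a finite set, with repetitions allowed. Suppose that every set $g$ is contained in at most a fraction $\omega^{|g|}$ of the members. Retain each element independently with a common probability of at least $K_0\omega\log D$. Then the retained set contains a member of $\mathcal L$ with probability tending to 1 as $D\to\infty$.

A *packing* is a nonempty set $T$ of terms, no two of which share a factor. Put $\mathbf z_T=|T|^{-1/2}\sum_{t\in T}\mathbf z_t$. A single term is a packing.

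**Lemma A.1.** Assume (C1) and (C2), and fix $0\le\nu<\kappa$. There is $c_1>0$ such that, with $\mu=p^{-c_1}$, the following hold with probability tending to 1.

(i) $|\mathbf z_T^\top\mathbf z_{T'}-1\{T=T'\}|\le\mu$ for all packings of size at most $2p^\nu$ that are equal or have no term in common.

(ii) $u_t=\theta_t^*+o(\sqrt L)$ uniformly over terms whose factors are all active, and $|u_t|\le3\sqrt L$ for all $t\notin\mathcal A$.

(iii) In the Gaussian design, $|n^{-1}\sum_iy_i^2x_{ij}x_{ik}-1\{j=k\}|\le\mu$ whenever each of $j,k$ is inactive or 0, where $x_{i0}=1$.

*Proof.* (i) Only the Gaussian design needs an argument. With probability tending to 1, all $|x_{ij}|\le L$, so we may replace $x_{ij}$ by $x_{ij}1\{|x_{ij}|\le L\}$. These variables are symmetric, with variance $1-o(1/p)$.

Each entry of $\sqrt n\,\mathbf z_T$ is now a normalized sum of independent centered variables bounded by $L^2$, so it has sub-Gaussian norm $O(L^2)$. The product of the entries for $T$ and $T'$ has subexponential norm $O(L^4)$. Its mean is $1\{T=T'\}+o(1/p)$, because distinct monomials are orthogonal. By Bernstein's inequality, a given pair violates (i) with probability at most $2\exp(-c_2n\mu^2/L^8)$, for a constant $c_2>0$. There are $\exp\{O(p^\nu L)\}$ pairs, so any $c_1<\min\{1,(\kappa-\nu)/2\}$ works.

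(ii) We have $\mathbf u-\boldsymbol\theta^*=(\mathbf Z^\top\mathbf Z-\mathbf I)\boldsymbol\theta^*+\mathbf Z^\top\boldsymbol\epsilon$. By (i), the entries of the first vector are at most $\mu\|\boldsymbol\theta^*\|_1=o(1)$ in absolute value. Given the design, those of the second are centered normal with variance at most $1+\mu$. Take union bounds over $p^{o(1)}$ terms and over $p^2$ terms.

(iii) The vector $\mathbf y$ is independent of the inactive columns. Also $\|\mathbf y\|^2/n=1+O_P(n^{-1/2})$, and $\max_i|y_i|\le L$ with probability tending to 1. Given such a $\mathbf y$, Bernstein's inequality bounds the failure probability for one pair by $2\exp(-c_2n\mu^2/L^4)$. A union bound completes the proof. ∎

In the Gaussian design the interaction scores are dependent. The couplings of Liu et al. (2022) and Bangachev and Bresler (2024) relate similar graphs to independent ones, but they require the dimension, here $n$, to exceed the average degree. This can fail for small $\kappa$. The following weaker comparison is enough for us.

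**Lemma A.2.** Let $\mathcal H$ be a family of subsets of a finite set, each with at most $s$ elements, and let $\tau,\rho\in(0,1]$. Suppose that events $E_h$ of positive probability satisfy
$$\Pr(E_h\cap E_{h'})\le2\tau^{-1}\rho^{-|h\cap h'|}\Pr(E_h)\Pr(E_{h'})\qquad(h,h'\in\mathcal H).\tag{A.1}$$
Let $W$ contain each element independently with probability $\rho/s$. Then
$$\Pr\Big(\bigcup_{h\in\mathcal H}E_h\Big)\ge\frac\tau6\,\Pr(W\text{ contains a member of }\mathcal H).$$

*Proof.* Order $\mathcal H$, and let $w(h)$ be the probability that $h$ is the first member contained in $W$. Put $\pi=\sum_hw(h)$, which we may assume is positive. For every set $g$,
$$\sum_{h'\supseteq g}w(h')\le\Pr(g\subseteq W)=(\rho/s)^{|g|}.$$
The variable $Y=\sum_hw(h)1_{E_h}/\Pr(E_h)$ has mean $\pi$. Grouping $h'$ according to $g=h\cap h'$ gives
$$\mathrm EY^2\le\frac2\tau\sum_hw(h)\sum_{g\subseteq h}s^{-|g|}\le\frac2\tau\Big(1+\frac1s\Big)^s\pi\le\frac{6\pi}\tau.$$
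Hence $\Pr(Y>0)\ge\pi^2/\mathrm EY^2\ge\tau\pi/6$. ∎

### Part 2. Proofs

#### Proof of Lemma 1

Put
$$\xi=1-2\delta-b(1+2\delta)^2,\qquad\nu=\min(\xi,\kappa-\delta),\qquad M=\lfloor p^\xi\rfloor.$$
Since $a<a_{\rm loc}$, every sufficiently small $\delta$ gives $\nu>0$ and
$$a(1+6\delta)^2<(1-2/d)\nu+2\xi/d.\tag{A.2}$$
Let $\tau=p^{-b(1+2\delta)^2}$ and $\rho=p^{-a(1+6\delta)^2}$. The lengths of the intervals $I_t$ tend to infinity. So for large $p$, the standard normal law gives mass at least $\tau$ to each $I_j$ and at least $\rho$ to each $I_{jk}$.

We will use the following fact. Suppose that a centered normal vector has dimension $p^{o(1)}$ and covariance entrywise within $\mu$ of the identity. On the set where all coordinates are at most $L$ in absolute value, its density is uniformly $1+o(1)$ times the standard normal density. Indeed, the log determinant and the quadratic form both change by at most $\mu p^{o(1)}$.

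Form $\lceil3p^\delta\rceil$ disjoint blocks of inactive factors. Divide each block into a *left cell* and a *right cell* for every active factor, all of the same size $p^{1-\delta-o(1)}$. It suffices to show that a given block contains a suitable lift with probability $1-o(1)$. Markov's inequality then shows that at least half of the blocks do, with probability tending to 1.

*Step 1: Left factors.* The inactive main effect scores are independent $N(0,1)$ in the orthogonal design. In the Gaussian design they are independent $N(0,\|\mathbf y\|^2/n)$ given $\mathbf y$. The number of factors in left cell $j$ with score in $I_j$ is therefore binomial, with mean at least $p^{\xi+\delta-o(1)}$. With probability tending to 1, every left cell $j$ contains a set $U_j$ of $M$ such factors.

From now on we condition on the left main effect scores in the orthogonal design, and on $\mathbf y$ and the left columns in the Gaussian design. In the latter case we may assume that Lemma A.1(iii) holds for the left factors and the index 0.

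*Step 2: Right factors.* Let $r$ be a factor in right cell $k$. A *star* for $r$ is a set $h$ that consists of one factor from $U_j$ for each true interaction $jk$. We say that $r$ *accepts* $h$ if $u_r\in I_k$ and $u_{lr}\in I_{jk}$ for every $j$ and every $l\in h\cap U_j$.

The vectors $(u_r,(u_{lr})_l)$, with $l$ ranging over the left factors, are conditionally independent for different $r$. Each is centered normal, with covariance entrywise within $\mu$ of the identity. The events that $r$ accepts $h$ and that $r$ accepts $h'$ concern at most $2s+1$ coordinates. The coordinates they share are $u_r$ and the $u_{lr}$ with $l\in h\cap h'$. For identity covariance, these events would satisfy (A.1) with 1 in place of 2. By the density comparison, they satisfy (A.1) for large $p$.

A *configuration* consists of $N$ factors from each $U_j$, $N$ factors from each right cell, and a collection of matchings. For every ordered pair $(j,k)$ that forms a true interaction, it has a perfect matching between the chosen factors of $U_j$ and those of right cell $k$. The neighbors of each chosen right factor form a star. The configuration is *valid* if every chosen right factor accepts its star. A valid configuration is a $2N$-fold lift with the required scores.

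*Step 3: Removing the dependence.* We replace the right factors one at a time, in the manner of McDiarmid (1980). The replacement for $r$ is *alive* with probability $\tau/6$. It also has a random set $W_r$, which contains each left factor with probability $\rho/s$. All these choices are independent. The replacement accepts $h$ if it is alive and $h\subseteq W_r$.

Fix the acceptances of all right factors other than $r$. If there is a valid configuration that does not use $r$, the replacement changes nothing. Otherwise, a valid configuration exists exactly when $r$ accepts a member of a certain fixed family $\mathcal H$ of stars. By Lemma A.2, the replacement does not increase the probability of this event. So it suffices to find a valid configuration after all right factors have been replaced.

*Step 4: The independent model.* With probability tending to 1, each right cell has at least $M$ alive factors. Keep $M$ from each. The pairs $(l,r)$ with $l\in W_r$ form a graph with independent edges of probability $\rho/s$.

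Draw a configuration uniformly from those on the kept factors, and let $g$ be a set of $f$ edges with $f'$ endpoints. If $g$ lies in some configuration, its degrees are at most $d$, so $f'\ge2f/d$. All its endpoints are chosen with probability at most $(N/M)^{f'}$. Given the chosen factors, the matchings are independent and uniform. A uniform matching contains $i$ specified edges with probability at most $(N-i)!/N!\le(e/N)^i$. Since $N\le M$, the configuration contains $g$ with probability at most $\omega^f$, where
$$\omega=\frac eN\Big(\frac NM\Big)^{2/d}=p^{-(1-2/d)\nu-2\xi/d+o(1)}.$$
Every configuration has the same number $D$ of edges, and $2N\le D\le Ns^2$. By (A.2), $\rho/s\ge K_0\omega\log D$ for large $p$. The spread theorem gives a valid configuration with probability tending to 1. ∎

#### Proof of Theorem 1

Take $\delta<1/4$ and $\nu$ as in Lemma 1, and put $\varepsilon_0=\min(\delta,\delta c/4)$. We work on the events of Lemmas 1 and A.1. Neither these events nor the error terms below depend on the penalty.

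Suppose that (a) or (b) fails for some $J$ and $\hat{\boldsymbol\theta}$. Regard $\hat{\boldsymbol\theta}_{\mathcal A}$ as a full vector by padding it with zeros, and put
$$V=\|\hat{\boldsymbol\theta}_{\mathcal A}\|_1,\qquad H=\sum_{t\in\mathcal A}|\hat\theta_t||\theta_t^*|\ge c\sqrt L\,V.$$
In either case $\hat{\boldsymbol\theta}$ involves at most $p^\delta$ factors, and
$$V>0,\qquad\|\hat{\boldsymbol\theta}_{\mathcal A^c}\|_1\le\varepsilon_0V,\qquad J(\hat{\boldsymbol\theta}_{\mathcal A};\mathbf u)\le J(\hat{\boldsymbol\theta};\mathbf u).$$

The inequality $Q(\hat{\boldsymbol\theta})\le Q(\mathbf 0)$ reads $J(\hat{\boldsymbol\theta};\mathbf u)+\|\mathbf Z\hat{\boldsymbol\theta}\|^2\le2\hat{\boldsymbol\theta}^\top\mathbf u$. By Lemma A.1(i) and (ii), it implies
$$J(\hat{\boldsymbol\theta}_{\mathcal A};\mathbf u)+\|\hat{\boldsymbol\theta}_{\mathcal A}\|^2\le2H+\{6\varepsilon_0+o(1)\}\sqrt L\,V+4\mu V^2.\tag{A.3}$$
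The left side is at least $V^2/|\mathcal A|$, while $H\le LV$ and $\mu|\mathcal A|\to0$. Hence $V=O(|\mathcal A|L)\le p^{o(1)}$.

One of the lifts in Lemma 1 avoids every factor involved in $\hat{\boldsymbol\theta}$. Define $\tilde{\boldsymbol\theta}$ by giving the coefficient $|\hat\theta_t|$ to each copy of $t\in\mathcal A$ in this lift, and 0 to all other terms.

We first bound the penalty. If each copy of $t$ had score $u_t$, then by (P1) the penalty of $\tilde{\boldsymbol\theta}$ would be exactly $2NJ(\hat{\boldsymbol\theta}_{\mathcal A};\mathbf u)$. Now $|u_t|=\{1+o(1)\}|\theta_t^*|$ on $\mathcal A$. The ratio of the actual score of a copy to $|u_t|$ therefore lies between $1$ and $1+2\delta+o(1)$ for main effects, and is at least $1+5\delta-o(1)$ for interactions. Since $(1+2\delta)^2<1+5\delta$, property (P2) applies. With additivity over disjoint sets of factors, it gives
$$J(\hat{\boldsymbol\theta}+\tilde{\boldsymbol\theta};\mathbf u)\le J(\hat{\boldsymbol\theta};\mathbf u)+2NJ(\hat{\boldsymbol\theta}_{\mathcal A};\mathbf u).$$

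Next we bound the loss. The copies of each true term form a packing of size $2N$, and these packings have no term in common. By Lemma A.1(i), the Cauchy–Schwarz inequality, and the definition of $I_t$,
$$\|\mathbf Z\tilde{\boldsymbol\theta}\|^2\le2N(\|\hat{\boldsymbol\theta}_{\mathcal A}\|^2+\mu V^2),\qquad|(\mathbf Z\tilde{\boldsymbol\theta})^\top\mathbf Z\hat{\boldsymbol\theta}|\le3\sqrt{2N}\,V^2,\qquad\tilde{\boldsymbol\theta}^\top\mathbf u\ge2N(1+\delta)H.$$
Combining these bounds with (A.3), and using $\mu V\to0$ and $V/\sqrt N\to0$, we obtain
$$\begin{aligned}\frac{Q(\hat{\boldsymbol\theta}+\tilde{\boldsymbol\theta})-Q(\hat{\boldsymbol\theta})}{2N}&\le J(\hat{\boldsymbol\theta}_{\mathcal A};\mathbf u)+\|\hat{\boldsymbol\theta}_{\mathcal A}\|^2+\mu V^2+\frac{6V^2}{\sqrt{2N}}-2(1+\delta)H\\&\le\{6\varepsilon_0-2\delta c+o(1)\}\sqrt L\,V<0.\end{aligned}$$
This contradicts the minimality of $\hat{\boldsymbol\theta}$. ∎

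In the next two proofs, $\boldsymbol\theta^*$ is an arbitrary sequence in $\Theta(a,b,d)$, which gives uniformity. We use Lemma A.1 with $\nu=0$. On the event in part (i), the least squares estimate on $\mathcal A$ is unique, and almost surely all its coefficients are nonzero.

#### Proof of Theorem 2(a)

Form the graph whose vertices are the factors with $u_j^2\ge2b'L$, and whose edges are the pairs of such factors with $u_{jk}^2\ge2a'L$. By Lemma A.1(ii), its restriction to the active factors is exactly the true graph, with probability tending to 1.

Condition on a design satisfying Lemma A.1(i). Any fixed number of scores outside $\mathcal A$ are jointly normal, with means $o(1)$ and covariance $\mathbf I+O(\mu)$. Suppose that $v$ of them belong to main effects and $m$ to interactions. They all pass their thresholds with probability at most $p^{-b'v-a'm+o(1)}$. To see this, fix their signs and apply the normal tail bound to their signed sum, weighted by the thresholds.

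Put $\phi=a'+b'-1>0$ and fix an integer $K>1/\phi$. The following expected counts tend to 0:

- edges between an active and an inactive factor, at most $sp^{-\phi+o(1)}$;
- cycles of length $k\le K$ on inactive factors, at most $p^{-k\phi+o(1)}$;
- paths with $K$ edges on inactive factors, at most $p^{1-K\phi+o(1)}$.

Thus, with probability tending to 1, the graph is the disjoint union of the true graph and a forest. Every core in it is then contained in $\mathcal A$, and $\mathcal A$ is itself a core. The unique minimizer is the least squares estimate on $\mathcal A$. ∎

#### Proof of Theorems 2(b) and 3(a)

If $\kappa\ge1-b$, then $a_{\rm loc}=1-b$. So $\kappa<1-b$ in Theorem 2(b), and there $a_{\rm loc}\ge\kappa$.

On a model $\mathcal M$ with $v$ main effects, $m$ interactions, and finite penalty, both penalties equal $2(1+\eta)C(\mathcal M)$, where
$$C(\mathcal M)=L(\lambda_1v+\lambda_2m)+\psi\binom v2.$$
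Here $(\lambda_1,\lambda_2,\psi)=(1-\kappa,\kappa,0)$ for $J_2$, and $(\lambda_1,\lambda_2,\psi)=(1,\eta,\log(1+p^{-\eta}))$ for $J_3$. In both cases the assumption on $a$ gives, for small $\eta$,
$$a>(1+\eta)\lambda_2,\qquad a+2b/d>(1+\eta)(\lambda_2+2\lambda_1/d).\tag{A.4}$$

Let $G(\mathcal M)$ be the squared norm of the projection of $\mathbf y$ on the columns in $\mathcal M$, and put $q(\mathcal M)=2(1+\eta)C(\mathcal M)-G(\mathcal M)$. A vector with support $\mathcal M$ has $Q\ge\|\mathbf y\|^2+q(\mathcal M)$, and equality holds for the least squares estimate on $\mathcal A$. It suffices to prove that $q(\mathcal M)>q(\mathcal A)$ for all $\mathcal M\ne\mathcal A$ of finite penalty.

Let $\mathcal F=\mathcal M\setminus\mathcal A$ have $v'$ main effects and $m'$ interactions, and put
$$\Delta=C(\mathcal A\cup\mathcal F)-C(\mathcal A)\ge\min(\lambda_1,\lambda_2)L|\mathcal F|.$$

*Step 1: Counting.* We claim that for given $(v',m')\ne(0,0)$, at most $e^\Delta p^{o(1)|\mathcal F|}$ sets $\mathcal F$ need to be considered. The number of sets is at most $\binom p{v'}\binom B{m'}$, where $B=\binom{s+v'}2$.

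For $J_3$, the binomial theorem gives $\binom B{m'}\le p^{\eta m'}e^{\psi B}$. The number is therefore at most $e^{\Delta+\psi s^2}\le2e^\Delta$.

For $J_2$, every false factor has at least two false interactions, so $m'\ge v'$. We may assume that $v'\le n$. Otherwise the penalty exceeds $2Ln$, while $G(\mathcal M)\le\|\mathbf y\|^2\le2n$ and $q(\mathcal A)\le p^{o(1)}$. If $v'=0$, the number is at most $s^{2m'}$. If $1\le v'\le n$, then $B/m'\le2s^2v'$, and the number is at most
$$(ep/v')^{v'}(2es^2v')^{m'}\le p^{v'}n^{m'-v'}p^{o(1)m'}=e^\Delta p^{o(1)m'}.$$
This proves the claim.

*Step 2: Gain from false terms.* Given the design, $G(\mathcal A\cup\mathcal F)-G(\mathcal A)$ is chi-squared with at most $|\mathcal F|$ degrees of freedom. By Chernoff's bound, it exceeds $(2+\eta)\Delta$ with probability at most $A_\eta^{|\mathcal F|}e^{-(1+\eta/4)\Delta}$, for a constant $A_\eta$. By Step 1 and the lower bound on $\Delta$, these probabilities sum to $o(1)$. So with probability tending to 1, for all the sets considered,
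$$G(\mathcal M)\le G(\mathcal A\cup\mathcal F)\le G(\mathcal A)+(2+\eta)\Delta.\tag{A.5}$$

*Step 3: Many false terms.* Fix $\zeta>0$ with $2\zeta<\min(c_1,\eta)$, and suppose that $|\mathcal F|>p^\zeta$. We have $C(\mathcal M)\ge\Delta-\psi sv'=\{1-o(1)\}\Delta$ and $C(\mathcal A)=p^{o(1)}$. By (A.5),
$$q(\mathcal M)-q(\mathcal A)\ge\{\eta-o(1)\}\Delta-p^{o(1)}>0.$$

*Step 4: Few false terms.* Suppose that $|\mathcal F|\le p^\zeta$. The Gram matrix of any $\mathcal B\subseteq\mathcal A\cup\mathcal F$ is within $\mu|\mathcal B|$ of the identity in operator norm, and all $|u_t|\le2L$. Hence $G(\mathcal B)=\sum_{t\in\mathcal B}u_t^2+o(1)$. The terms containing $\psi$ are also $o(1)$.

Let $\mathcal M$ omit $v''$ true main effects and $m''$ true interactions. By (A.5) and Lemma A.1(ii),
$$q(\mathcal M)-q(\mathcal A)\ge\eta\Delta+2L\big[\{1-o(1)\}(bv''+am'')-(1+\eta)(\lambda_1v''+\lambda_2m'')\big]-o(1).$$
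Since $\mathcal M$ is hereditary, omitting a factor omits all its interactions. So $0\le v''\le2m''/d$. The expression in square brackets is linear in $v''$. By (A.4), it is at least a positive constant times $m''$ at both ends of this range. If $\mathcal M\neq\mathcal A$, then $\mathcal F\neq\emptyset$ or $m''\ge1$, and the right side is positive. ∎

#### Proof of Theorem 3(b)

For each set $S$ of $d+1$ factors, let $\boldsymbol\theta^S$ have main effects $\sqrt{2bL}$ on $S$ and interactions $\sqrt{2aL}$ on all pairs in $S$. These vectors lie in $\Theta(a,b,d)$ for large $p$.

Let $\Lambda_S$ be the likelihood ratio of $\boldsymbol\theta^S$ against $\mathbf 0$. Under $\boldsymbol\theta^S$ and given the design, $\log\Lambda_S$ is $N(g/2,g)$, where
$$g=\|\mathbf Z\boldsymbol\theta^S\|^2=\{2+o_P(1)\}(d+1)(b+ad/2)L.$$
Since $a<a_{\rm opt}$, we can choose $\chi$ with $b+ad/2<\chi<1$. Put $T=p^{\chi(d+1)}$. Then $\Pr_S(\Lambda_S>T)\to0$, uniformly in $S$.

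Let $E_S$ be the event that the estimator selects the support of $\boldsymbol\theta^S$. We have $\Pr_S(E_S)\le o(1)+T\Pr_{\mathbf 0}(E_S)$. The events $E_S$ are disjoint, so the average of $\Pr_S(E_S)$ over $S$ is at most $o(1)+T/\binom p{d+1}$, which tends to 0. ∎
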